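# Optimal Kernels for Matrix-Discounted Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the coordinates of a vector-valued return are discounted at different rates, or feed into one another, the discount factor of reinforcement learning becomes a matrix. We determine whether, and at what cost, a single kernel can make every such distributional Bellman operator contract in maximum mean discrepancy (MMD). In dimension $d\ge2$, all shift-invariant kernels fail once the bound $\gamma$ on the norm of the discounts reaches $0.971$. We construct explicit kernels that succeed for every $d$ and $\gamma<1$, with any contraction factor above the lower limit $\gamma$. For $d\ge2$, distributions within MMD $\delta$ under these kernels have Wasserstein distance at most of order

$$
\Big(\log\frac1\delta\Big)^{-1/4}\exp\left(-2\sqrt{\frac{\log(1/\gamma)\log(1/\delta)}{d-1}}\right),
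$$

and we prove that no contractive kernel improves on this by more than a constant factor. As an application, we obtain a convergent temporal-difference algorithm on $m$ signed atoms whose limit determines the return distribution to Wasserstein accuracy $O(m^{-1/d})$.

## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of an agent's return [BDM17, BDR23]. With vector-valued rewards, it estimates the joint law of several returns at once [ZCZ+21]. Maximum mean discrepancies are well suited to this task, since they can be optimized without bias from single transitions. Wiltzer, Farebrother, Gretton and Rowland [WFGR24] built a convergence theory on this basis. They showed that shift-invariant, homogeneous kernels make the Bellman operator contractive, and that passing to *signed* measures makes the MMD projection affine, which yields a convergent temporal-difference (TD) algorithm.

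This theory assumes one discount factor for all coordinates. Many prediction problems do not have that form. Different objectives may have different horizons [FGB+19], discounts may depend on the transition [Whi17], and one prediction may serve as the target of another [ST04]. These cases call for a random discount *matrix*.

Debes and Tuytelaars [DT26a] studied distributional RL in this generality, assuming only a bound on the norm of the matrices. They obtain contraction from divergences that take a supremum over one-dimensional projections. That supremum does not commute with averaging over transitions, so the main advantage of the MMD is lost. Meanwhile, the theory of MMD contraction has been extended to further kernels [MZZ26, DT26b]. To our knowledge, the following question has remained open: *is there a kernel under which all matrix-discounted Bellman operators contract, and how well can such a kernel distinguish distributions?*

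We answer both parts. Such kernels exist, but for discounts near $1$ they cannot be shift-invariant (Theorem 1). They are also necessarily weak: when $d\ge2$, none of them controls the Wasserstein distance polynomially (Theorem 2). An exponentially tilted mixture of Gaussian kernels attains the best possible control up to a constant factor (Theorem 3). The lower bound superposes Bellman backups with oscillating weights, and the signed-measure viewpoint of [WFGR24] drives the resulting TD algorithm (Theorems 4 and 5).

## 2 Background

Fix $\gamma\in(0,1)$, and let $B$ be the closed Euclidean unit ball of $\mathbb R^d$. We divide the coordinates into $n$ blocks of sizes $d_1,\dots,d_n$, and allow discounts to mix coordinates within a block. The admissible *backups* are the maps

$$
b_{r,\Gamma}(y)=r+\Gamma y,\qquad |r|\le1-\gamma,\quad \Gamma\text{ block diagonal},\quad \|\Gamma\|_{\rm op}\le\gamma .
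$$

They send $B$ into itself, and the bound on $r$ only fixes the unit of reward. We call the discounts *dense* if $n=1$, which is our main case, and *diagonal* if $n=d$. Throughout,

$$
D=d-n,\qquad L=\log(1/\gamma),\qquad \Phi(\ell)=\frac{D}{4L}\big(\ell^2-\ell\log\ell\big).
$$

**Matrix-discounted return distributions.** Let $\mathcal X$ be a finite state space. Under a policy $\pi$, state $x$ produces a transition $(R,\Gamma,X')\sim P^\pi(\cdot\mid x)$ with $b_{R,\Gamma}$ admissible. The return is $\sum_{t\ge0}\Gamma_0\cdots\Gamma_{t-1}R_t\in B$. Its laws $\eta^\pi(x)$ form a fixed point of the Bellman operator

$$
(\mathcal T^\pi\eta)(x)=\mathbb E\big[(b_{R,\Gamma})_\#\,\eta(X')\big],
$$

where $\#$ denotes the pushforward.

**Maximum mean discrepancies.** A *kernel* is a continuous, symmetric, positive semidefinite function $\kappa:B\times B\to\mathbb R$. For a finite signed or complex measure $\sigma$, put

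$$
\|\sigma\|_\kappa^2=\iint\kappa(y,z)\,\sigma(dy)\,\overline\sigma(dz).
$$

This is the squared norm of the mean embedding of $\sigma$ in the reproducing kernel Hilbert space (RKHS) of $\kappa$. We write $\mathrm{MMD}_\kappa(p,q)=\|p-q\|_\kappa$ [GBR+12], and $\overline{\mathrm{MMD}}_\kappa$ for its maximum over states. The kernel is *characteristic* if $\|\sigma\|_\kappa>0$ for every nonzero $\sigma$ of total mass zero.

For a sampled target $q=(b_{R,\Gamma})_\#\eta(X')$, the expected loss $\mathbb E\|p-q\|_\kappa^2$ differs from $\|p-(\mathcal T^\pi\eta)(x)\|_\kappa^2$ by a term independent of $p$. Single transitions therefore give unbiased gradients for every kernel.

**Stability.** A model-free learner chooses its kernel without knowing the transitions, which motivates the following definition.

**Definition 1.** A kernel is *$\lambda$-stable* if every operator $\mathcal T^\pi$ as above is $\lambda$-Lipschitz in $\overline{\mathrm{MMD}}_\kappa$. It is *stable* if this holds for some finite $\lambda$, and *contractive* if it holds for some $\lambda<1$.

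**Lemma 1.** *A kernel is $\lambda$-stable if and only if $\|b_\#\sigma\|_\kappa\le\lambda\|\sigma\|_\kappa$ for every admissible $b$ and every signed or complex $\sigma$ of mass zero. In that case $\mathcal T^\pi$ is also $\lambda$-Lipschitz on signed measures of mass one. If $\kappa$ is moreover characteristic, then $\lambda\ge\gamma$.*

By continuity, restricting to invertible discounts would not change the class of $\lambda$-stable kernels.

**Resolution.** An MMD bound is useful to the extent that it forces distributions to be close. We measure this with the $1$-Wasserstein distance $W_1$.

**Definition 2.** The *resolution* of $\kappa$ is

$$
\omega_\kappa(\delta)=\sup\{W_1(p,q):p,q\in\mathscr P(B),\ \mathrm{MMD}_\kappa(p,q)\le\delta\}.
$$

Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the block sizes, $\gamma$, $\lambda$ and the kernel. All proofs are in Appendix B.

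## 3 Matrix-Discounted Distributional Dynamic Programming

We first ask whether the kernels already in use are contractive. Call $\kappa$ *shift-invariant* if $\|\delta_y-\delta_z\|_\kappa^2=\psi(y-z)$ for a continuous function $\psi$ of negative type on $\mathbb R^d$. This class contains the energy, Gaussian, Matérn and multiquadric kernels, their mixtures, and their uniformly sliced versions.

**Theorem 1** (Obstruction to shift-invariance). *Let $d\ge2$ and let the discounts be dense. If a characteristic, shift-invariant kernel is $\lambda$-stable, then $\psi$ is infinitely differentiable and*

$$
\lambda^2\ \ge\ \gamma^4\left(1+\frac{\lfloor d^2/4\rfloor}{2d+4}\right).
$$

*In particular, no such kernel is contractive if $\gamma\ge0.971$, or if $d\ge8\gamma^{-4}$.*

The energy kernels $\psi(v)=|v|^\alpha$, $0<\alpha<2$, are not smooth, so they are not even stable, however small $\gamma$ is. Once shift-invariance is dropped, a familiar kernel succeeds.

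**Proposition 1.** *For every $d$ and $\gamma$, the kernel $e^{\langle y,z\rangle/2}$ is characteristic and $\gamma^{1/4}$-stable. Hence the iterates $\eta_{k+1}=\mathcal T^\pi\eta_k$ converge geometrically to $\eta^\pi$ in its MMD.*

This settles existence, but the kernel sees little beyond the first few moments. Two distributions can share $N$ moments while being of order $1/N$ apart in $W_1$ [KV17], so its resolution is at least of order $1/\log(1/\delta)$. The next two sections determine how much of this loss is avoidable.

## 4 The Resolution of Stable Kernels

For $D\ge1$, define

$$
\omega_\star(\delta)=\Big(\log\frac1\delta\Big)^{-1/4}\exp\left(-2\sqrt{\frac{L\log(1/\delta)}{D}}\right).
$$

This tends to zero more slowly than any power of $\delta$.

**Theorem 2** (Lower bound on resolution). *Let $D\ge1$. Every stable kernel satisfies $\omega_\kappa(\delta)\ge c\,\omega_\star(\delta)$ for some $c>0$ and all sufficiently small $\delta$.*

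The theorem assumes no invariance or smoothness, and it allows $\lambda\geq 1$. It rests on the following construction, in which $\hat\sigma(\xi)=\int e^{i\langle\xi,y\rangle}\sigma(dy)$.

**Lemma 2.** *Let $D\ge1$ and let $\kappa$ be stable. There is a constant $C$ such that, for every integer $k\ge1$, there are a frequency $\xi\in\mathbb R^d$ and a complex measure $\sigma$ on $B$, of mass zero and total variation at most $1$, with*

$$
|\xi|\le4\gamma^{-k},\qquad \hat\sigma(\xi)=1,\qquad \|\sigma\|_\kappa\le e^{-\Phi(kL)+CkL}.
$$

To see the idea in the dense case, take a measure that oscillates at frequency $t$. Rank-one backups copy it onto a family of parallel lines. Averaging the copies with different phases produces roughly $t^{d-1}$ new waves, each of frequency close to $t/\gamma$. By Bessel's inequality, one of them has a norm smaller by roughly $t^{(d-1)/2}$. The construction can then be repeated, and the gains multiply.

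## 5 Kernels with Optimal Resolution

**Tilted Gaussian mixtures.** Write

$$
E_\theta(y,z)=e^{\theta\langle y,z\rangle},\qquad G_s(y,z)=e^{-s|y-z|^2/2}.
$$

Choose $\beta\in(\gamma^2,1)$ and $\theta>0$, and put $\tau=(1-\beta)\theta$. Define scales and weights by

$$
s_k=\frac{\tau\gamma^{-2k}}{4d},\qquad a_{i,0}=\frac\tau2,\qquad a_{i,k+1}=\beta\gamma\Big(1+\frac{s_k}\tau\Big)^{-(d_i-1)/2}a_{i,k}. \tag{1}
$$

With $y^{(i)}$ denoting the $i$th block of $y$, our kernel is

$$
\kappa_\star(y,z)=e^{\theta\langle y,z\rangle}\prod_{i=1}^n\Big(1+\sum_{k\ge0}a_{i,k}\,G_{s_k}\big(y^{(i)},z^{(i)}\big)\Big). \tag{2}
$$

The series converge uniformly, since $\sum_ka_{i,k}\le\theta/2$.

**Theorem 3** (Contraction with optimal resolution). *The kernel $\kappa_\star$ is characteristic and has the following properties.*

1. *It is $\lambda$-stable with*
$$
\lambda^2=(\beta+\theta)(1+\theta)^{n-1}\exp\Big(\frac{\theta\beta(1-\gamma)^2}{\beta-\gamma^2}\Big).
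$$
*Any contraction factor in $(\gamma,1)$ is thus achieved by taking $\beta$ near $\gamma^2$ and then $\theta$ small.*

2. *There is a constant $C$ such that, for all $p,q\in\mathscr P(B)$ and $\ell\ge1$,*
$$
W_1(p,q)\le Ce^{-\ell}+e^{\Phi(\ell)+C\ell}\,\mathrm{MMD}_{\kappa_\star}(p,q). \tag{3}
$$

3. *If $D\ge1$, then $\omega_{\kappa_\star}(\delta)\asymp\omega_\star(\delta)$ as $\delta\to0$. If $D=0$, then $\omega_{\kappa_\star}(\delta)=O(\delta^c)$ for some $c>0$.*

Theorems 2 and 3 identify the optimal resolution up to a constant factor whenever $D\ge1$. They also show that, among block structures, polynomial resolution is possible exactly for diagonal discounts.

For dense discounts, the choice $\beta=\gamma$, $\theta=(1-\gamma)/4$ gives $\lambda\le e^{-(1-\gamma)/4}$ in every dimension. Part 1 remains true, with the same proof, if the series in (2) are truncated.

The contraction follows from three comparisons between kernels. We write $K\preceq K'$ if $K'-K$ is positive semidefinite, and $(K\circ b)(y,z)=K(b(y),b(z))$.

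**Lemma 3.** *Let $b(y)=r+\Gamma y$ act on $\mathbb R^{d'}$, where $d'\le d$ and $g=\|\Gamma\|_{\rm op}\le\gamma$. Let $s,s'>0$.*

1. $E_\theta\circ b\preceq\exp\big(\theta\beta|r|^2/(\beta-\gamma^2)\big)\,E_{\beta\theta}$.
2. *If $\gamma^2s'\le g^2s\le s'$, then $G_s\circ b\preceq\gamma^{-1}(1+s'/\tau)^{(d'-1)/2}\,G_{s'}E_\tau$.*
3. *If $g^2s\le\tau/(4d)$, then $G_s\circ b\preceq\sqrt2\,E_\tau$.*

Since $E_\theta=E_{\beta\theta}E_\tau$, the first comparison leaves a factor $E_\tau$ unused. The other two spend this factor on the directions that $\Gamma$ collapses.

## 6 Matrix-Discounted Distributional TD-Learning

With a contractive kernel in hand, the signed categorical algorithm of [WFGR24] extends to matrix discounts.

**Signed categorical representations.** Give each state a finite nonempty support $\mathcal S(x)\subset B$. Let $\Pi_xp$ be the signed measure of mass one on $\mathcal S(x)$ that is closest to $p$ in MMD, and let $\Pi$ apply these projections at all states. Algorithm 1 computes the projection by one linear solve.

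> **Algorithm 1: Signed categorical TD with matrix discounts.** At time $t$:
>
> 1. Observe $(X_t,R_t,\Gamma_t,X_t')$.
> 2. For $z,z'\in\mathcal S(X_t)$, set $K_{zz'}=\kappa(z,z')$ and $q_z=\int\kappa(z,R_t+\Gamma_ty)\,\eta_t(X_t')(dy)$.
> 3. Solve $Kp+\nu\mathbf 1=q$ and $\mathbf 1^\top p=1$ for $(p,\nu)$.
> 4. Set $\eta_{t+1}(X_t)=(1-\alpha_t)\eta_t(X_t)+\alpha_t\sum_zp_z\delta_z$, and leave the other states unchanged.

We start from measures of mass one on the supports. Let $\mathcal F_t$ be the history up to and including $X_t$ and $\alpha_t\in[0,1]$. We assume that $(R_t,\Gamma_t,X_t')\sim P^\pi(\cdot\mid X_t)$ given $\mathcal F_t$. We also assume that, almost surely, $\sum_t\alpha_t^2<\infty$ and $\sum_t\alpha_t\mathbf 1\{X_t=x\}=\infty$ for every $x$.

**Theorem 4.** *Let $\kappa$ be characteristic and $\lambda$-stable with $\lambda<1$. Then $\Pi\mathcal T^\pi$ is a $\lambda$-contraction, and Algorithm 1 converges almost surely to its fixed point $\eta_{\mathcal S}$. Moreover,*

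$$
\overline{\mathrm{MMD}}_\kappa(\eta_{\mathcal S},\eta^\pi)\le\frac1{1-\lambda}\max_x\sup_{y\in B}\|\delta_y-\Pi_x\delta_y\|_\kappa .
$$

**Accuracy of the limit.** Theorem 2 might suggest that a small Wasserstein error requires very many atoms. However, signed measures approximate so well under $\kappa_\star$ that the loss of resolution is fully offset.

**Theorem 5.** *Let $d\ge2$, let the discounts be dense, and use a contractive kernel $\kappa_\star$. Take $\mathcal S(x)=B\cap h\mathbb Z^d$, with $m$ atoms, and put $\ell=\log(1/h)$. For sufficiently small $h$,*

$$
\overline{\mathrm{MMD}}_{\kappa_\star}(\eta_{\mathcal S},\eta^\pi)\le e^{-\Phi(\ell)+C\ell}.
$$

*If $\bar\eta(x)$ is the element of $\mathscr P(B)$ closest to $\eta_{\mathcal S}(x)$ in MMD, then*

$$
\max_xW_1\big(\bar\eta(x),\eta^\pi(x)\big)\le Cm^{-1/d}.
$$

*The constants do not depend on $\mathcal X$ or $P^\pi$.*

Negative weights are essential to the first bound. If $y$ is at distance at least $h/2$ from the grid, then every probability measure $p$ on the grid has $\int|z-y|^2p(dz)\ge h^2/4$. Since the RKHS contains the quadratic polynomials, this forces $\|p-\delta_y\|_{\kappa_\star}\ge ch^2$.

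## 7 Conclusion

Contraction under arbitrary norm-bounded discount matrices is compatible with the unbiased updates and affine projections of the MMD. It requires giving up shift-invariance for discounts near $1$, and it entails a loss of resolution whose exact order we have determined. Signed categorical representations recover this loss at the level of approximation error.

Our resolution bounds are asymptotic, with constants that depend on $d$ and $\gamma$, and we have not tested the kernels empirically. The lower bound concerns kernels that must work for every transition law. It does not restrict kernels tailored to a known model, or losses that are not MMDs.

## Appendix A: Further Discussion of Related Work

**Distributional RL.** The importance of unbiased sample gradients was emphasized in [BDD+17]. MMD contraction was proved for scalar rewards in [NGV21] and for vector rewards in [WFGR24]. Kernel embeddings for vector-valued evaluation are studied in [MZZ26], and [DT26b] develops a framework for contraction beyond homogeneous kernels. Our discount model is that of [DT26a, Theorem C.3]. Signed representations appear in [BRCM19]. Algorithm 1 and the proof of Theorem 4 follow [WFGR24], which builds on [RBD+18]. Our contribution there is a kernel to which the argument applies, together with Theorem 5.

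**Analysis techniques.** The ordering of kernels is classical [Aro50]. The RKHS of $E_\theta$ is the Fock space, on which affine contractions are known to act boundedly [CMS03]. Proposition 1 is an elementary variant of that fact modulo constants. The products $E_\theta G_s$ are rescaled Mehler kernels. A single step of Lemma 2 reflects the familiar loss of derivatives in Sobolev trace theorems, which we establish for an arbitrary kernel and then iterate. Comparisons between MMDs and Wasserstein distances are studied in [VG23, MD24], and the smoothing step in our proof of (3) is standard. Theorem 5 uses local polynomial reproduction [Wen05].

## Appendix B: Proofs

We use the following rules for kernels, which come from Schur's product theorem. If $0\preceq K\preceq K'$ and $0\preceq H\preceq H'$, then $KH\preceq K'H'$ and $e^K\preceq e^{K'}$. We also use $\|b_\#\sigma\|_K=\|\sigma\|_{K\circ b}$, and the fact that constant kernels vanish on measures of mass zero.

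Suppose $D\ge1$ and $c\in\mathbb R$. The function $\Phi(\ell)+c\ell$ is increasing for large $\ell$. For small $\delta$, let $\ell_c(\delta)$ be the large solution of $\Phi(\ell)+c\ell=\log(1/\delta)$. Multiplying by $4L/D$ and taking square roots gives

$$
\ell-\tfrac12\log\ell+O(1)=2\sqrt{L\log(1/\delta)/D}.
$$

It follows that $\log\ell=\frac12\log\log(1/\delta)+O(1)$, and therefore

$$
e^{-\ell_c(\delta)}\asymp\omega_\star(\delta). \tag{4}
$$

### B.1 Stability and Dynamic Programming: Sections 2 and 3

The proofs in this subsection use Lemmas 2 and 3, which are proved independently in B.2 and B.3 from the equivalence in Lemma 1 alone.

**Proof of Lemma 1.** Each $b_\#$ is the Bellman operator of a one-state process, and each real measure of mass zero is a multiple of a difference of probability measures. This proves necessity for real $\sigma$. The complex case follows from $\|\sigma\|_\kappa^2=\|\operatorname{Re}\sigma\|_\kappa^2+\|\operatorname{Im}\sigma\|_\kappa^2$. Conversely, for signed $\eta,\eta'$ of mass one, Jensen's inequality gives

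$$
\|(\mathcal T^\pi\eta-\mathcal T^\pi\eta')(x)\|_\kappa\le\mathbb E\big\|(b_{R,\Gamma})_\#(\eta-\eta')(X')\big\|_\kappa\le\lambda\,\overline{\mathrm{MMD}}_\kappa(\eta,\eta').
$$

For the last claim, any map $y\mapsto r+sy$ with $0<s\le\gamma^k$ and $|r|\le1-\gamma^k$ is a composition of $k$ admissible backups. Indeed, use the reward $r(1-\gamma)/(1-\gamma^k)$ each time, the discount $s\gamma^{1-k}I$ first, and $\gamma I$ afterwards.

Now let $|u|=1/2$, $\gamma^k\le1/2$ and $N=\lceil\gamma^{-k}\rceil$. The measure $\delta_u-\delta_0$ is the sum of its images under $y\mapsto(ju+y)/N$, for $0\le j<N$. Its norm is positive, so $1\le N\lambda^k$. Letting $k\to\infty$ gives $\lambda\ge\gamma$. ∎

**Proof of Theorem 1.** The Lévy–Khintchine formula [BF75] states that a continuous real function of negative type on $\mathbb R^d$ with $\psi(0)=0$ has the form

$$
\psi(v)=\langle v,\Sigma v\rangle+2\int(1-\cos\langle\xi,v\rangle)\,\Lambda(d\xi).
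$$

Here $\Sigma$ is positive semidefinite, and $\Lambda$ is a symmetric measure on $\mathbb R^d\setminus\{0\}$ with $\int\min(1,|\xi|^2)\,d\Lambda<\infty$. For $\sigma$ of mass zero, it follows that

$$
\|\sigma\|_\kappa^2=-\frac12\iint\psi(y-z)\,\sigma(dy)\,\overline\sigma(dz)=\Big|\Sigma^{1/2}\!\int y\,d\sigma\Big|^2+\int|\hat\sigma|^2\,d\Lambda . \tag{5}
$$

*Step 1: smoothness.* Take $(\sigma,\xi)$ from Lemma 2, and let $|\zeta|\ge4\gamma^{-k-1}$. The matrix $\Gamma=\zeta\xi^\top/|\zeta|^2$ has norm at most $\gamma$ and satisfies $\Gamma^\top\zeta=\xi$. The Fourier transform of $\Gamma_\#\sigma$ therefore equals $1$ at $\zeta$. It is $1$-Lipschitz, because the measure lives on $B$ and has total variation at most $1$. By (5),

$$
\Lambda\{\zeta':|\zeta'-\zeta|\le1/2\}\le4\lambda^2e^{-2\Phi(kL)+2CkL}.
$$

The shell $4\gamma^{-k-1}\le|\zeta|\le4\gamma^{-k-2}$ is covered by $e^{O(k)}$ such balls, while $\Phi(kL)$ grows quadratically in $k$. Thus $\int|\xi|^j\,d\Lambda<\infty$ for all $j\ge2$, and $\psi$ is smooth. The moment $M_4=\int|\xi|^4d\Lambda$ is positive, since otherwise (5) would depend only on the mean of $\sigma$ and $\kappa$ would not be characteristic.

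*Step 2: second moments.* For a symmetric matrix $A$ with orthonormal eigenvectors $u_j$ and eigenvalues $\mu_j$, and for $0<h\le1$, put

$$
\sigma_h=h^{-2}\sum_j\mu_j(\delta_{hu_j}+\delta_{-hu_j}-2\delta_0).
$$

This measure has zero mass and zero mean. We have $|\hat\sigma_h(\xi)|\le\|A\|_{\rm op}|\xi|^2$, and $\hat\sigma_h(\xi)\to-\xi^\top A\xi$ as $h\to0$. Write $Q(A)=\int(\xi^\top A\xi)^2\,d\Lambda$. Lemma 1, equation (5) and dominated convergence give

$$
Q(\Gamma A\Gamma^\top)\le\lambda^2Q(A)\qquad\text{whenever }\|\Gamma\|_{\rm op}\le\gamma .
$$

Let $J$ be an orthogonal projection of rank $j=\lfloor d/2\rfloor$, and let $l=d-j$. Choose $\Gamma=\gamma J$ and $A=J-\frac{j}{l+2}(I-J)$, so that $\gamma^4Q(J)\le\lambda^2Q(A)$. We average this inequality over all rotations of $J$. For a Haar-distributed orthogonal matrix $O$ and any symmetric $S$,

$$
\mathbb E\,Q(OSO^\top)=\frac{M_4}{d(d+2)}\big((\operatorname{tr}S)^2+2\operatorname{tr}S^2\big).
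$$

The last factor equals $j(j+2)$ for $S=J$, and $2j(d+2)/(l+2)$ for $S=A$. Hence

$$
\lambda^2\ge\gamma^4\,\frac{(j+2)(l+2)}{2(d+2)}=\gamma^4\Big(1+\frac{jl}{2d+4}\Big).
$$

Here $jl=\lfloor d^2/4\rfloor$. The factor in parentheses is at least $\max(9/8,\,d/8)$, and $0.971^4>8/9$. ∎

**Proof of Proposition 1.** Expanding the exponential gives

$$
\|\sigma\|_{E_\theta}^2=\sum_{j\ge0}\frac{\theta^j}{j!}\Big|\int y^{\otimes j}\,d\sigma\Big|^2. \tag{6}
$$

Polynomials are dense in $C(B)$, so $E_\theta$ is characteristic. Comparing coefficients also gives

$$
1\preceq E_\theta,\qquad E_{\beta\theta}\preceq1-\beta+\beta E_\theta . \tag{7}
$$

Take $\beta=\gamma$ and $\theta=1/2$ in Lemma 3(1). For admissible $b$ and $\sigma$ of mass zero, we obtain

$$
\|b_\#\sigma\|_{E_{1/2}}^2\le\gamma e^{(1-\gamma)/2}\|\sigma\|_{E_{1/2}}^2\le\gamma^{1/2}\|\sigma\|_{E_{1/2}}^2,
$$

using $e^{1-\gamma}\le1/\gamma$. Lemma 1 completes the proof. ∎

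### B.2 The Resolution of Stable Kernels: Section 4

**Proof of Lemma 2.** Let $\kappa$ be $\lambda$-stable, and fix $k$. We construct pairs $(\sigma_j,\xi_j)$ for $0\le j\le k$, where $\sigma_j$ has mass zero, total variation at most $1$, and $\hat\sigma_j(\xi_j)=1$. Start with $\sigma_0=(\delta_0-\delta_{e_1})/2$ and $\xi_0=\pi e_1$.

Given $(\sigma_j,\xi_j)$, choose a block-diagonal orthogonal projection $J$ that has rank one in each block and satisfies $J\xi_j=\xi_j$. Identify $\ker J$ with $\mathbb R^D$ through an orthonormal basis. Put $\varrho=(1-\gamma)/\sqrt D$, and let $r$ be uniform on the cube $[-\varrho,\varrho]^D\subset\ker J$. Every map $b_{r,\gamma J}$ is admissible. For $\zeta$ in the lattice $(\pi/\varrho)\mathbb Z^D\subset\ker J$, define

$$
\sigma^\zeta=\mathbb E_r\big[e^{-i\langle\zeta,r\rangle}(b_{r,\gamma J})_\#\sigma_j\big].
$$

This is a measure on $B$ of mass zero and total variation at most $1$. Since

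$$
\langle\gamma^{-1}\xi_j+\zeta,\ r+\gamma Jy\rangle=\langle\zeta,r\rangle+\langle\xi_j,y\rangle,
$$

its Fourier transform at $\gamma^{-1}\xi_j+\zeta$ equals $1$.

The functions $r\mapsto e^{i\langle\zeta,r\rangle}$ are orthonormal on the cube. The mean embeddings of the $\sigma^\zeta$ are the Fourier coefficients of the embedding of $(b_{r,\gamma J})_\#\sigma_j$, which is a continuous function of $r$ with values in the complexified RKHS. Bessel's inequality and Lemma 1 give

$$
\sum_\zeta\|\sigma^\zeta\|_\kappa^2\le\mathbb E_r\|(b_{r,\gamma J})_\#\sigma_j\|_\kappa^2\le\lambda^2\|\sigma_j\|_\kappa^2 .
$$

Let $c=(1-\gamma)/(\pi D)$. For every $T>0$, the number of lattice points with $|\zeta|\le T$ is at least $(2\lfloor cT\rfloor+1)^D\ge(cT)^D$. Take $T=\gamma^{-j-1}k^{-1/2}$. Some $\zeta$ with $|\zeta|\le T$ then satisfies

$$
\|\sigma^\zeta\|_\kappa\le\lambda(cT)^{-D/2}\|\sigma_j\|_\kappa .
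$$

Set $\sigma_{j+1}=\sigma^\zeta$ and $\xi_{j+1}=\gamma^{-1}\xi_j+\zeta$.

Because $\zeta\perp\xi_j$, we have $\gamma^{2j+2}|\xi_{j+1}|^2\le\gamma^{2j}|\xi_j|^2+1/k$. Thus $|\xi_k|\le\sqrt{\pi^2+1}\,\gamma^{-k}\le4\gamma^{-k}$. Multiplying the norm bounds gives

$$
\|\sigma_k\|_\kappa\le\|\sigma_0\|_\kappa\,(\lambda c^{-D/2})^k\,k^{Dk/4}\,e^{-DLk(k+1)/4}.
$$

This proves the lemma, since $\Phi(kL)=\frac D4(Lk^2-k\log k)+O(k)$. ∎

**Proof of Theorem 2.** With $C$ from Lemma 2, take $k=\lceil\ell_{-C}(\delta)/L\rceil$. The resulting measure has $\|\sigma\|_\kappa\le\delta$. One of its real and imaginary parts, call it $\sigma'$, satisfies $|\hat\sigma'(\xi)|\ge1/2$.

The positive and negative parts of $\sigma'$ have the same mass, which is at most $1/2$. Adding the same multiple of $\delta_0$ to both gives $p,q\in\mathscr P(B)$ with $p-q=\sigma'$. Then $\mathrm{MMD}_\kappa(p,q)\le\delta$. Since $y\mapsto e^{i\langle\xi,y\rangle}$ is $|\xi|$-Lipschitz,

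$$
W_1(p,q)\ge\frac1{2|\xi|}\ge\frac{\gamma^k}8\ge\frac\gamma8\,e^{-\ell_{-C}(\delta)}.
$$

Now apply (4). ∎

### B.3 Kernels with Optimal Resolution: Section 5

**Proof of Lemma 3.** *Part 1.* Apply $|u+v|^2\le|u|^2/(1-t)+|v|^2/t$ with $t=\gamma^2/\beta$. For real coefficients $c_j$ and points $y_j$, this gives

$$
\Big|\sum_jc_jb(y_j)\Big|^2\le\frac{\beta|r|^2}{\beta-\gamma^2}\Big(\sum_jc_j\Big)^2+\beta\Big|\sum_jc_jy_j\Big|^2 .
$$

In other words, $0\preceq\langle b(y),b(z)\rangle\preceq\beta|r|^2/(\beta-\gamma^2)+\beta\langle y,z\rangle$. Multiply by $\theta$ and exponentiate.

*Part 2.* We first prove two inequalities on the real line:

$$
G_u\preceq\sqrt{s'/u}\;G_{s'}\quad(0<u\le s'),\qquad\quad 1\preceq\sqrt{1+u/\tau}\;G_uE_\tau\quad(u\ge0). \tag{8}
$$

The first holds because $G_u$ is the Fourier transform of the density of $\mathcal N(0,u)$, and this density is at most $\sqrt{s'/u}$ times that of $\mathcal N(0,s')$.

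For the second, put $v=u+\tau$ and $f_j(y)=e^{-uy^2/2}v^{j/2}y^j/\sqrt{j!}$. Then $(G_uE_\tau)(y,z)=\sum_jf_j(y)f_j(z)$. Expanding $e^{uy^2/2}$ shows that

$$
1=\sum_{j\ge0}c_jf_{2j}(y),\qquad c_j=\binom{2j}{j}^{1/2}\Big(\frac u{2v}\Big)^j .
$$

Moreover,

$$
\sum_jc_j^2=(1-u^2/v^2)^{-1/2}\le(1-u/v)^{-1/2}=\sqrt{1+u/\tau}.
$$

Integrating the expansion of $1$ against a finitely supported signed measure and applying Cauchy–Schwarz proves the second inequality.

Now choose orthonormal coordinates that diagonalize $\Gamma^\top\Gamma$, with eigenvalues $g^2=g_1^2\ge\dots\ge g_{d'}^2$. In these coordinates $G_s\circ b$ is the product of the one-dimensional kernels $G_{g_j^2s}$, and $G_{s'}E_\tau$ also factorizes. In the first coordinate, (8) and $1\preceq E_\tau$ give

$$
G_{g^2s}\preceq\gamma^{-1}G_{s'}E_\tau .
$$

In each other coordinate, take $u=s'-g_j^2s\in[0,s']$ in the second inequality of (8) and multiply by $G_{g_j^2s}$. This gives

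$$
G_{g_j^2s}\preceq\sqrt{1+s'/\tau}\;G_{s'}E_\tau .
$$

Multiplying over the coordinates proves the claim.

*Part 3.* Let $\sigma$ be finitely supported. Expanding $e^{i\langle\xi,y\rangle}$ and applying Cauchy–Schwarz with (6) gives $|\hat\sigma(\xi)|^2\le e^{|\xi|^2/\tau}\|\sigma\|_{E_\tau}^2$. For $\xi\sim\mathcal N(0,s\Gamma^\top\Gamma)$, we therefore have

$$
\|\sigma\|_{G_s\circ b}^2=\mathbb E|\hat\sigma(\xi)|^2\le\Big(1-\frac{2g^2s}\tau\Big)^{-d'/2}\|\sigma\|_{E_\tau}^2 .
$$

The prefactor is at most $(1-\frac1{2d})^{-d/2}\le\sqrt2$. ∎

**Proof of Theorem 3.** Since $\kappa_\star\succeq E_\theta$, the kernel is characteristic.

*Part 1.* Consider a single block $i$. Write $a_k=a_{i,k}$, $M=\sum_ka_kG_{s_k}$ and $\kappa_i=E_\theta(1+M)$. Let $b_i$ be the restriction of an admissible backup $b$ to this block, and let $g$ be the norm of its linear part. Choose the integer $t\ge1$ with $\gamma^{t+1}<g\le\gamma^t$, and set $t=\infty$ if $g=0$.

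For $k\ge t$, put $j=k-t$. Then $\gamma^2s_j\le g^2s_k\le s_j$, and $a_k\le a_{j+1}$ because the weights decrease. Lemma 3(2) and the recursion (1) give

$$
a_k\,G_{s_k}\circ b_i\preceq\beta a_j\,G_{s_j}E_\tau .
$$

For $k<t$, we have $g^2s_k\le s_0$, so Lemma 3(3) applies. Summing over all $k$ and using $\sqrt2\sum_ka_k\le\theta$ yields

$$
M\circ b_i\preceq(\theta+\beta M)E_\tau .
$$

Let $c_i=\beta|r^{(i)}|^2/(\beta-\gamma^2)$. By Lemma 3(1), inequality (7) and $E_\theta\preceq\kappa_i$,

$$
\begin{aligned}
e^{-\theta c_i}\,\kappa_i\circ b_i
&\preceq E_{\beta\theta}+(\theta+\beta M)E_\theta\\
&\preceq1-\beta+(\beta+\theta)\kappa_i\\
&=(1+\theta)+(\beta+\theta)(\kappa_i-1).
\end{aligned}
$$

Each $\kappa_i-1$ is positive semidefinite, and $\kappa_\star-1=\sum_{S\ne\emptyset}\prod_{i\in S}(\kappa_i-1)$. Multiplying over the blocks and expanding, we obtain

$$
\kappa_\star\circ b\preceq e^{\theta\sum_ic_i}\Big[(1+\theta)^n+(\beta+\theta)(1+\theta)^{n-1}(\kappa_\star-1)\Big].
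$$

Finally, $\sum_ic_i\le\beta(1-\gamma)^2/(\beta-\gamma^2)$. Evaluating on measures of mass zero and applying Lemma 1 proves part 1.

*Part 2.* Let $\sigma=p-q$ and $T=e^\ell$. Any $1$-Lipschitz function $f$ on $B$ with $f(0)=0$ extends to a $1$-Lipschitz function on $\mathbb R^d$ that is bounded by $1$ and supported in $2B$. To obtain one, clip any $1$-Lipschitz extension between $\pm\min\{1,(2-|y|)_+\}$.

Fix a Schwartz probability density $\varphi$ whose Fourier transform is supported in $B$, and put $\varphi_T=T^d\varphi(T\,\cdot)$. Then $\|f-f*\varphi_T\|_\infty\le C/T$. Bound $\int f*\varphi_T\,d\sigma$ by Fourier inversion, Cauchy–Schwarz and Plancherel's identity. Kantorovich duality then gives

$$
W_1(p,q)\le\frac CT+C\Big(\int_{|\xi|\le T}|\hat\sigma(\xi)|^2\,d\xi\Big)^{1/2}. \tag{9}
$$

Let $A_k=\prod_ia_{i,k}$. Since $\log(1+s_j/\tau)=2Lj+O(1)$, the recursion (1) gives

$$
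\log A_k=-\tfrac12DLk^2+O(k+1). \tag{10}
$$

We have $\kappa_\star\succeq A_kG_{s_k}$ on $\mathbb R^d$, and so

$$
\|\sigma\|_{\kappa_\star}^2\ge A_k\,(2\pi s_k)^{-d/2}\,e^{-T^2/(2s_k)}\int_{|\xi|\le T}|\hat\sigma(\xi)|^2\,d\xi .
$$

Choose $k=\lceil(\ell-\frac12\log\ell)/L\rceil$. Then $s_k\asymp T^2/\ell$, so the two factors after $A_k$ are at least $e^{-O(\ell)}$. By (10), $\log A_k=-2\Phi(\ell)+O(\ell)$. Substituting into (9) proves (3).

*Part 3.* In (3), choose $\ell$ so that $\Phi(\ell)+(C+1)\ell=\log(1/\delta)$. This gives $\omega_{\kappa_\star}(\delta)\le(C+1)e^{-\ell}$. If $D=0$, then $e^{-\ell}=\delta^{1/(C+1)}$. If $D\ge1$, then $e^{-\ell}\asymp\omega_\star(\delta)$ by (4), and Theorem 2 supplies the matching lower bound. ∎

### B.4 TD-Learning: Section 6

We use the following stochastic approximation result [BDR23, Theorem 6.9]. Let $\mathcal O$ be a contraction of $(\mathbb R^N)^{\mathcal X}$ in the norm $\|U\|=\max_x|U(x)|$. Consider adapted iterates that update only the coordinate $X_t$, according to

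$$
U_{t+1}(X_t)=(1-\alpha_t)U_t(X_t)+\alpha_t\big((\mathcal OU_t)(X_t)+w_t\big),
$$

with step sizes as in Section 6. If $\mathbb E[w_t\mid\mathcal F_t]=0$ and $\mathbb E[|w_t|^2\mid\mathcal F_t]\le C(1+\|U_t\|^2)$, then $U_t$ converges almost surely to the fixed point of $\mathcal O$.

**Proof of Theorem 4.** Since $\kappa$ is characteristic, the signed measures of mass one on $\mathcal S(x)$ embed injectively onto a finite-dimensional affine subspace of the RKHS. The map $\Pi_x$ is the orthogonal projection onto this subspace, so it is affine and nonexpansive. By Lemma 1, $\Pi\mathcal T^\pi$ is a $\lambda$-contraction, with a unique fixed point $\eta_{\mathcal S}$.

Fix a probability measure $p_x$ on each $\mathcal S(x)$. Write $U_t(x)=\eta_t(x)-p_x$ in orthonormal coordinates, padded with zeros to a common dimension. Algorithm 1 has the form above, with $\mathcal O$ induced by $\Pi\mathcal T^\pi$ and

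$$
w_t=\Pi_{X_t}\big((b_{R_t,\Gamma_t})_\#\eta_t(X_t')\big)-\Pi_{X_t}\big((\mathcal T^\pi\eta_t)(X_t)\big).
$$

This has conditional mean zero because $\Pi_{X_t}$ is affine. Nonexpansiveness and Lemma 1 give

$$
\|w_t\|_\kappa\le2\lambda\|U_t\|+2\max_y\kappa(y,y)^{1/2}.
$$

Almost sure convergence follows.

For the error bound, the two fixed-point equations give

$$
\overline{\mathrm{MMD}}_\kappa(\eta_{\mathcal S},\eta^\pi)\le\lambda\,\overline{\mathrm{MMD}}_\kappa(\eta_{\mathcal S},\eta^\pi)+\overline{\mathrm{MMD}}_\kappa(\Pi\eta^\pi,\eta^\pi).
$$

For $p\in\mathscr P(B)$, we have $p-\Pi_xp=\int(\delta_y-\Pi_x\delta_y)\,p(dy)$, again because $\Pi_x$ is affine. Jensen's inequality completes the proof. ∎

**Proof of Theorem 5.** Here $D=d-1$, and we write $a_k=a_{1,k}$. Put $N=\lceil D\ell/(2L)\rceil$ and $\varrho=2\sqrt d\,Nh$. For small $h$ we have $\varrho\le1$. All estimates below are uniform in $y\in B$.

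*Step 1: a signed approximation of $\delta_y$.* Let $y'=(1-\varrho/2)y$. In each coordinate $i$, take the first $N$ multiples of $h$ that are at least $y'_i$. The resulting $N^d$ grid points lie within $\varrho/2$ of $y'$. They therefore lie in $B$ and within $\varrho$ of $y$.

Let $w_z$ be their tensor-product Lagrange weights at $y$. In one coordinate, the absolute values of the weights sum to at most

$$
\sum_{j=0}^{N-1}\frac{(\varrho/h)^{N-1}}{j!\,(N-1-j)!}=\frac{(2\varrho/h)^{N-1}}{(N-1)!}\le e^{2\varrho/h}=e^{O(N)}.
$$

Thus $\sigma=\delta_y-\sum_zw_z\delta_z$ has total variation $e^{O(N)}$ and annihilates all polynomials of degree less than $N$. In particular $\sum_zw_z=1$, so $\|\delta_y-\Pi_x\delta_y\|_{\kappa_\star}\le\|\sigma\|_{\kappa_\star}$.

*Step 2: one component of the kernel.* Let $K=E_\theta G_s$ with $s\ge0$. Taylor's theorem at $y$, applied in each argument of $K$, gives

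$$
\|\sigma\|_K^2\le e^{O(N)}\frac{\varrho^{2N}}{(N!)^2}\ \sup\big|\partial_u^N\partial_{u'}^NK(z,z')\big|,
$$

where the supremum is over $z,z'\in B$ and unit directions $u,u'$ in the respective arguments.

The function $(\alpha,\alpha')\mapsto K(z+\alpha u,z'+\alpha'u')$ is entire. For complex $|\alpha|,|\alpha'|\le\rho$, its modulus is at most $\exp(2s\rho^2+\theta(1+\rho)^2)$. With $\rho^2=N/(1+s)$, this is $e^{O(N)}$ uniformly in $s$. Cauchy's estimate bounds the supremum by $e^{O(N)}(N!)^2\rho^{-2N}$, and so

$$
\|\sigma\|_K^2\le e^{O(N)}\big(h^2N(1+s)\big)^N .
$$

*Step 3: summing the components.* By (10) and completing the square,

$$
1+\sum_ka_k(1+s_k)^N\le e^{O(N)}\sum_{k\ge0}e^{-DLk^2/2+(2LN+C)k}\le e^{2LN^2/D+O(N)}.
$$

Together with the choice of $N$, this gives

$$
\|\sigma\|_{\kappa_\star}^2\le\exp\Big(-2N\ell+N\log N+\frac{2LN^2}D+O(N)\Big)=e^{-2\Phi(\ell)+O(\ell)}.
$$

Theorem 4 now yields $\overline{\mathrm{MMD}}_{\kappa_\star}(\eta_{\mathcal S},\eta^\pi)\le e^{-\Phi(\ell)+C_1\ell}$ for a constant $C_1$.

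*Step 4: Wasserstein accuracy.* The embedding of $\mathscr P(B)$ is compact and convex. Projection onto it is nonexpansive and fixes $\eta^\pi(x)$, so $\bar\eta$ satisfies the same MMD bound.

Let $C$ be the constant in (3), and choose $c_0$ with $Dc_0/(2L)>C+C_1+1$. We have

$$
\Phi(\ell)-\Phi(\ell-c_0)=\frac{Dc_0}{2L}\,\ell-O(\log\ell).
$$

Applying (3) at $\ell-c_0$ therefore gives, for small $h$,

$$
W_1\big(\bar\eta(x),\eta^\pi(x)\big)\le Ce^{c_0}h+e^{\Phi(\ell-c_0)-\Phi(\ell)+(C+C_1)\ell}\le(Ce^{c_0}+1)\,h .
$$

Since $m\le(3/h)^d$, the right side is $O(m^{-1/d})$. ∎
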